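# When Fixed Gains Can Replace the Riccati Equation in State Estimation With Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when an observer driven by intermittent, time-varying measurements needs a Riccati equation. For linear plants with a constant state matrix, we prove a dichotomy. A constant matrix can replace the Riccati solution for every bounded, uniformly observable class of measurements if and only if the plant has no exponentially unstable mode or only one non-decaying mode. Without unstable modes the matrix is explicit. In that case a constant matrix also suffices for stationary ergodic measurements of finite mean power whenever any estimator converges. For nilpotent plants and measurements with a uniform average, the fixed-gain error covariance matches that of the Kalman filter up to a factor $1+o(1)$ as the process noise vanishes. For plants whose non-decaying modes are real, we determine when the standard matrix inequality for sporadic sampling is feasible for all sampling bounds. For bias-free inertial navigation, under uniform observability and boundedness conditions, we obtain fixed-gain observers that are locally exponentially stable for arbitrary smooth aiding and globally exponentially stable for linear body-frame aiding.

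*Keywords:* Fixed-gain observers, intermittent measurements, Riccati equation, inertial navigation

## 1 Introduction

We study state estimation from measurements that arrive at irregular instants and whose content changes from one instant to the next. The motivating case is aided inertial navigation, where an inertial measurement unit (IMU) is corrected by landmark positions, bearings, ranges or satellite fixes. Wang and Tayebi (2020) designed two kinds of hybrid observers for intermittent landmark measurements. Their fixed-gain observers are cheaper to run, but rest on a matrix inequality (Ferrante et al., 2016; Sferlazza et al., 2019) for which a sufficient feasibility condition was left open. Their variable-gain observers solve a Riccati equation online, need no such inequality, and can be tuned from the noise statistics.

When the output matrix varies with time, the general-purpose navigation observers known to us are of the second kind (Barrau and Bonnabel, 2017; Hamel and Samson, 2018; Berkane et al., 2021; Wang et al., 2022; Berkane, 2026). Other designs, such as that of Saha et al. (2026), are built for particular sensors. It is therefore natural to ask whether the Riccati equation is needed, either for convergence or for accuracy.

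Constant gains are known to suffice in several special cases. These include persistently excited plants that are static or neutrally stable (Anderson, 1977; Chaillet et al., 2008). The closest result is that of Chitour and Sigalotti (2010). In dual form, it covers plants without unstable modes whose single, constant output is multiplied by a persistently exciting scalar signal. They also showed that weak excitation limits the achievable rate in the plane. Outputs generated by switching graphs were treated by Wang et al. (2019). The accuracy of constant or averaged designs has been studied for mixing regressors (Benveniste et al., 1990), independent packet losses (Sinopoli et al., 2004) and fast periodic switching (Le Ny et al., 2011).

We allow arbitrary sequences of output matrices and measurement instants, with a constant state matrix. The results are as follows.

1. We characterize the plants for which a fixed gain works for every bounded, uniformly observable class of measurements (Theorem 1). For all other plants, some such class defeats every gain that depends only on the time and the current output matrix.
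2. For plants without unstable modes, uniformity can be dropped when the measurements are stationary and ergodic with finite mean power (Theorem 2).
3. When the observer is slow relative to the observability window, we bound its covariance by that of the Kalman filter, with constants independent of the dimension (Theorem 3).
4. We settle the feasibility question of Wang and Tayebi (2020), for all plants whose non-decaying modes are real (Theorem 4).
5. We derive fixed-gain observers for bias-free inertial navigation, one local and one global (Theorems 5 and 6).

Section 2 fixes the setting. Section 3 states the linear results and Section 4 applies them to navigation. The proofs are in the Appendix.

## 2 Preliminary Material

### 2.1 Notations

The Euclidean norm is $|x|$ and the induced matrix norm is $\|\cdot\|$. Inequalities between symmetric matrices refer to the semidefinite order. For $P>0$ we write $|x|_P^2=x^\top P^{-1}x$, with induced norm $\|\cdot\|_P$. For $z\in\mathbb R^3$, $z^\times$ is the cross-product matrix.

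Given $A\in\mathbb R^{n\times n}$, let $\Phi(s)=e^{As}$. Let $E_-$, $E_0$ and $E_+$ be the spectral subspaces of $A$ for the eigenvalues with negative, zero and positive real part. The non-decaying subspace is $E=E_0\oplus E_+$. The sum of the eigenvalues of $A$ on $E_+$ is denoted by $H(A)$.

### 2.2 Dynamics and Measurements

The plant is
$$\dot x=Ax+u(t),\qquad y_j=C_jx(t_j), \tag{1}$$
where $u$ is known and $0<t_1\le t_2\le\cdots$ has no finite accumulation point. The sequence $(t_j,C_j)$ is called a *pattern*, and a set of patterns is called a *class*. The observer learns $(t_j,C_j,y_j)$ at time $t_j$. The observability Gramian of the window $(t,t+\delta]$ is
$$W(t,\delta)=\sum_{t<t_j\le t+\delta}\Phi(t_j-t)^\top C_j^\top C_j\Phi(t_j-t).$$

A class may satisfy the following assumptions, with positive constants $\delta,\beta,\mu$ common to all its patterns and all $t\ge0$.

**Assumption 1.** $\sum_{t<t_j\le t+\delta}\|C_j\|^2\le\beta$.

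**Assumption 2.** $x^\top W(t,\delta)x\ge\mu|x|^2$ for all $x\in E$.

If Assumption 1 holds for one $\delta$, it holds for every $\delta$ with a different $\beta$. Assumption 2 is uniform observability, required only of the non-decaying modes.

### 2.3 Hybrid Observers Framework

Consider the observer
$$\dot{\hat x}=A\hat x+u\ \text{ between measurements},\qquad \hat x^+=\hat x+K_j(y_j-C_j\hat x)\ \text{ at }t_j. \tag{2}$$
Simultaneous measurements are processed in order. The error $e=x-\hat x$ obeys $\dot e=Ae$ and $e^+=(I-K_jC_j)e$. Let $\Psi(t,s)$ be its transition matrix, including the jumps in $(s,t]$. The gains *stabilize* a class if
$$\|\Psi(t,s)\|\le ce^{-\gamma(t-s)},\qquad t\ge s\ge0,$$
with $c,\gamma>0$ common to all patterns of the class.

Define
$$K_P(C)=PC^\top(I+CPC^\top)^{-1}.$$
The variable-gain observer, or Kalman filter, takes $K_j=K_\Pi(C_j)$, where
$$\dot\Pi=A\Pi+\Pi A^\top+V,\qquad (\Pi^+)^{-1}=\Pi^{-1}+C_j^\top C_j. \tag{3}$$
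A *fixed gain* is $K_j=K_P(C_j)$ with one constant matrix $P\ge0$. If $C_j$ is constant, so is $K_j$. More generally, a gain is *memoryless* if $K_j$ is any function of $(t_j,C_j)$.

## 3 Hybrid Observers Design

### 3.1 Fixed-gain Design

We compare the true measurements with a fictitious continuous sensor of information rate $M\ge0$. Its Gramian is
$$W_M=\int_0^\delta\Phi(s)^\top M\Phi(s)\,ds.$$
Let $P>0$ and $V>0$ satisfy
$$AP+PA^\top+V-PMP=0, \tag{4}$$
and put $\vartheta=\|M^{1/2}PM^{1/2}\|$. The following estimate on a single window is the basic tool.

**Lemma 1.** *Let (4) hold, let $V\ge\varepsilon P$ with $\varepsilon>0$, and use the fixed gain $K_P$. For every pattern, each jump is nonexpansive in $|\cdot|_P$, and $\|\Psi(t,s)\|_P^2\le e^{\vartheta(t-s)}$. If a window satisfies*
$$W(t,\delta)\ge W_M,\qquad \max\Big\{\delta\vartheta,\sum_{t<t_j\le t+\delta}\|C_jPC_j^\top\|\Big\}\le\rho\le\frac1{64}, \tag{5}$$
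*then $\|\Psi(t+\delta,t)\|_P^2\le(1+\varepsilon\delta/3)^{-1}$.*

*Proof.* See Appendix A.

When $E_+=\{0\}$, we use the parametric Lyapunov construction of Zhou et al. (2008). Let $\Phi_E$ be the restriction of $\Phi$ to $E$, written in an orthonormal basis. Define $P$ on $E$ by
$$P^{-1}=m\int_0^\infty e^{-\varepsilon s}\Phi_E(-s)^\top\Phi_E(-s)\,ds, \tag{6}$$
where
$$m=\frac{\mu}{\big\|\int_0^\delta\Phi_E^\top\Phi_E\,ds\big\|},\qquad 0<\varepsilon\le\frac1{64\,n\max\{\delta,\beta/m\}}. \tag{7}$$
Extend $P$ by zero on $E^\perp$. If $E=\{0\}$, take $P=0$.

**Theorem 1.** *For $A\in\mathbb R^{n\times n}$, the following are equivalent.*

- *(a) Every class satisfying Assumptions 1–2 is stabilized by a fixed gain.*
- *(b) Every class satisfying Assumptions 1–2 is stabilized by a memoryless gain.*
- *(c) $E_+=\{0\}$ or $\dim E=1$.*

*If $E_+=\{0\}$, the gain in (a) can be taken from (6)–(7). In that case Assumption 2 is also necessary. It holds whenever a class satisfying Assumption 1 is stabilized by any gains for which $\sum_{t<t_j\le t+1}\|K_j\|^2$ is uniformly bounded, even gains that depend on the whole pattern.*

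*Proof.* See Appendix B.

**Remark 1.** When (c) fails, the class that refutes (b) has periodic sampling and scalar outputs. It is uniformly observable on all of $\mathbb R^n$, so the Kalman filter converges on it (Deyst and Price, 1968). Thus the failure is caused by the lack of memory in the gain.

Assumption 2 excludes outages of unbounded length. The next result admits them. It is a fixed-gain counterpart of the stability theory of Kalman filters with ergodic coefficients (Bougerol, 1993).

**Theorem 2.** *Let $E_+=\{0\}$. Let the pattern be the restriction to $t>0$ of a stationary ergodic marked point process with $\mathbb E\sum_{0<t_j\le1}\|C_j\|^2<\infty$. Exactly one of the following holds.*

- *(a) Almost surely, some nonzero $x\in E$ satisfies $C_j\Phi(t_j)x=0$ for all $j$. Then no estimator converges for every initial state of the plant.*
- *(b) For some deterministic $P\ge0$, the fixed gain $K_P$ gives $\limsup_{t\to\infty}t^{-1}\log\|\Psi(t,0)\|<0$ almost surely.*

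*Proof.* See Appendix C.

**Remark 2.** The output of an observable chain of integrators is a polynomial of degree less than $n$, so any $n$ distinct samples determine the state. Hence a constant gain exists for every stationary renewal sampling process. The gaps need only a finite mean.

### 3.2 Comparison With the Variable-gain Design

Add white process noise of intensity $V$ to (1), and independent measurement noises of unit covariance. Other nonsingular noise covariances can be absorbed into $C_j$. The Kalman filter has error covariance $\Pi$, given by (3). The fixed-gain observer has error covariance $\Sigma$, where
$$\dot\Sigma=A\Sigma+\Sigma A^\top+V,\qquad \Sigma^+=(I-K_jC_j)\Sigma(I-K_jC_j)^\top+K_jK_j^\top. \tag{8}$$
We start both from $\Sigma(0)=\Pi(0)=P$.

**Theorem 3.** *Let $A$ be arbitrary, let (4) hold, and let the pattern satisfy (5) for all $t\ge0$. Then $\Sigma(t)\le(1-5\sqrt\rho)^{-1}P$ for all $t\ge0$. If also $W(t,\delta)\le\kappa W_M$ for all $t\ge0$, with $\kappa\ge1$, then*
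$$\Pi(t)\le\Sigma(t)\le\kappa\,\frac{1+3\sqrt\rho}{1-5\sqrt\rho}\,\Pi(t),\qquad t\ge0. \tag{9}$$

*Proof.* See Appendix D, which also proves the next two corollaries.

Since (9) is a matrix inequality, it holds for every linear function of the state. This matters when position, velocity and gravity errors have very different scales.

**Corollary 1.** *Let $A$ be nilpotent and $(A,M)$ observable. Suppose that the pattern has uniform average $M$: for every $\eta>0$ there is $\ell>0$ with*
$$(1-\eta)\ell M\le\sum_{t<t_j\le t+\ell}C_j^\top C_j\le(1+\eta)\ell M,\qquad t\ge0. \tag{10}$$
*Fix $V_0>0$ and $\eta_0>0$, and let $V=qV_0$. For every sufficiently small $q>0$, some fixed gain satisfies $\Sigma(t)\le(1+\eta_0)\Pi(t)$ for all $t\ge0$.*

Condition (10) holds, for example, for finitely many constant sensors, each sampled at its own rate with bounded jitter. The next corollary measures how much instability a fixed gain can tolerate.

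**Corollary 2.** *Let $(A,M)$ be detectable and $\chi\ge1$. Consider the class of all patterns with*
$$W(t,\delta)\ge W_M,\qquad \sum_{t<t_j\le t+\delta}C_j^\top C_j\le\chi\delta M,\qquad t\ge0.$$
*If $\chi\delta H(A)<1/128$, a fixed gain stabilizes this class. The statement is false, even for memoryless gains, if $1/128$ is replaced by any number greater than $9$.*

### 3.3 Sporadic Sampling of a Constant Output

Now let $C_j=C$, $t_1\le T_M$ and $T_m\le t_{j+1}-t_j\le T_M$. The fixed-gain observers of Wang and Tayebi (2020) require matrices $K$ and $Q>0$ such that
$$(I-KC)^\top\Phi(\tau)^\top Q\,\Phi(\tau)(I-KC)-Q<0,\qquad \tau\in[T_m,T_M]. \tag{11}$$

**Theorem 4.** *Suppose that every eigenvalue of $A$ with nonnegative real part is real. The following are equivalent.*

- *(a) Inequality (11) is feasible for all $0<T_m\le T_M<\infty$.*
- *(b) For all $0<T_m\le T_M<\infty$, some constant $K$ makes the error converge to zero for every admissible schedule and initial error.*
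- *(c) The pair $(A,C)$ is detectable and $\ker C\cap E_+=\{0\}$.*

*Proof.* See Appendix E.

**Remark 3.** The plants of Wang and Tayebi (2020) are double and triple integrators, so their inequality is always feasible. For small $\epsilon>0$, the proof gives
$$(k_p,k_v)=(2\epsilon,\ \epsilon^2/T_M),\qquad (k_p,k_v,k_g)=(3\epsilon,\ 3\epsilon^2/T_M,\ \epsilon^3/T_M^2)$$
for known and unknown gravity, respectively.

For undamped oscillatory modes, constant gains work up to the Nyquist limit.

**Corollary 3.** *Let $E_+=\{0\}$, let $(A,C)$ be detectable, and let the eigenvalues of $A$ on the imaginary axis have modulus at most $\Omega$. If $T_m>0$ and $\Omega T_M<\pi$, one constant gain stabilizes the class of all admissible schedules.*

*Proof.* See Appendix E.

The constant $\pi$ is sharp. An oscillator of frequency $\Omega$ with a scalar output is unobservable at the sampling period $\pi/\Omega$.

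## 4 Application to Inertial Navigation

The attitude $R\in SO(3)$, velocity $v$ and position $p$ satisfy
$$\dot R=R\omega^\times,\qquad \dot v=g+Ra,\qquad \dot p=v. \tag{12}$$
The gravity $g$ is constant, and the IMU supplies $\omega$ and $a$ without bias.

### 4.1 Arbitrary Aiding, Known Gravity

Collect the state in the matrix group $SE_2(3)$. For $\xi=(\xi_R,\xi_v,\xi_p)\in\mathbb R^9$, write
$$X=\begin{bmatrix}R&v&p\\0&1&0\\0&0&1\end{bmatrix},\qquad \operatorname{Exp}(\xi)=\exp\begin{bmatrix}\xi_R^\times&\xi_v&\xi_p\\0&0&0\\0&0&0\end{bmatrix}.$$
The measurements are $y_j=h_j(X(t_j))$. Let $C_j$ and $\hat C_j$ be the derivatives at $\xi=0$ of $h_j(\operatorname{Exp}(\xi)X(t_j))$ and $h_j(\operatorname{Exp}(\xi)\hat X)$, respectively. The estimate $\hat X$ follows a copy of (12) between measurements, and jumps by
$$\hat X^+=\operatorname{Exp}\big(K_P(\hat C_j)(y_j-h_j(\hat X))\big)\hat X. \tag{13}$$
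This is the right-invariant extended Kalman filter of Barrau and Bonnabel (2017), with its covariance replaced by a constant. Its state matrix is
$$A=\begin{bmatrix}0&0&0\\g^\times&0&0\\0&I_3&0\end{bmatrix}. \tag{14}$$

**Theorem 5.** *Suppose that the number of scalar measurements per unit time is bounded. Suppose that the maps $\xi\mapsto h_j(\operatorname{Exp}(\xi)X(t_j))$ are $C^2$, with uniformly bounded first and second derivatives on a fixed ball about zero. Let $(t_j,C_j)$ satisfy Assumptions 1–2 for (14), and choose $P$ by (6)–(7). Then $X\hat X^{-1}=I$ is locally exponentially stable for the observer (13).*

*Proof.* See Appendix F.

**Remark 4.** The matrix $P$ depends only on $g,\delta,\mu,\beta$. The sensors may be any unsynchronized mixture of satellite positions, ranges, bearings, airspeeds and altitudes. The observability hypothesis is the one used to prove local stability of the filter with its Riccati equation.

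### 4.2 Body-frame Aiding, Unknown Gravity

For a global result we use the known device of estimating the inertial axes as free vectors (Wang et al., 2022; Benahmed et al., 2025). Let
$$Z=R^\top[\,p\ \ v\ \ g\ \ I_3\,]\in\mathbb R^{3\times6},$$
with columns $z_1,\dots,z_6$. Define the nilpotent matrix $N$ by $ZN=[\,z_2\ \ z_3\ \ 0\ \ 0\ \ 0\ \ 0\,]$ for all $Z$. Let $\mathbf e_2$ be the second coordinate vector of $\mathbb R^6$. Then
$$\dot Z=-\omega^\times Z+ZN+a\,\mathbf e_2^\top.$$

Consider scalar measurements $y_j=b_j^\top Z(t_j)r_j$ with known $b_j\in\mathbb R^3$ and $r_j\in\mathbb R^6$. The body-frame position of a known landmark $p_i$ corresponds to $r_j=(-1,0,0,p_i)$. Its bearing corresponds to the same $r_j$, with $b_j$ orthogonal to the bearing and $y_j=0$. Body-frame velocity and magnetometer readings also have this form. The observer is
$$\dot{\hat Z}=-\omega^\times\hat Z+\hat ZN+a\,\mathbf e_2^\top,\qquad \hat Z^+=\hat Z+\frac{y_j-b_j^\top\hat Zr_j}{1+|b_j|^2r_j^\top P_0r_j}\,b_jr_j^\top P_0. \tag{15}$$
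Let $\bar R^\top$ be a rotation closest to $[\,\hat z_4\ \ \hat z_5\ \ \hat z_6\,]$ in the Frobenius norm.

**Theorem 6.** *Let $C_j=(r_j\otimes R(t_j)b_j)^\top$ satisfy Assumptions 1–2 for $A=N^\top\otimes I_3$. There is a constant $6\times6$ matrix $P_0>0$, depending only on $\delta,\mu,\beta$, for which $Z-\hat Z=0$ is globally exponentially stable. If $p$ and $v$ are bounded, the errors of $(\bar R,\bar R\hat z_1,\bar R\hat z_2,\bar R\hat z_3)$ as estimates of $(R,p,v,g)$ decay exponentially from every initial condition.*

*Proof.* See Appendix F.

**Remark 5.** Assumptions 1–2 hold if the positions of four non-coplanar landmarks are measured, each on its own schedule with gaps in $[T_m,T_M]$. Indeed, the error output of each landmark is a quadratic polynomial in time, so it vanishes identically if it vanishes at three samples. Subtracting the four identities shows that the whole error is zero, and compactness gives uniformity.

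Three simultaneous non-collinear landmarks also suffice, because $y_1+(y_2-y_1)\times(y_3-y_1)$ measures a virtual fourth. Thus, in the setting of Wang and Tayebi (2020), a fixed gain gives global convergence on bounded trajectories for all sampling bounds. Unlike theirs, the attitude estimate $\bar R$ may jump.

## 5 Conclusion

For plants with a constant state matrix and no exponentially unstable mode, bounded and uniformly observable measurements never require a Riccati equation for convergence. In the regime of Corollary 1, it is not required for first-order accuracy either. With an unstable mode and at least one further non-decaying mode, some uniformly observable classes require a gain with memory.

The fixed gains constructed here can converge slowly, and the numerical constants have not been optimized. IMU biases make the state matrix time-varying and are not covered.

## Appendix

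### A Proof of Lemma 1

**Adjoint identities.** Consider the adjoint of the error system,
$$\dot\lambda=-A^\top\lambda,\qquad \lambda^-=(I-K_jC_j)^\top\lambda^+,$$
where the superscripts denote values before and after a jump. Then $\lambda(s)=\Psi(t,s)^\top\lambda(t)$. Put
$$\zeta=P\lambda,\qquad \mathcal V=\lambda^\top P\lambda,\qquad u_j=K_j^\top\lambda^+,\qquad S_j=C_jPC_j^\top.$$
The definition of $K_P$ gives $C_j\zeta^+=(I+S_j)u_j$. Together with (4), this yields
$$\dot\zeta=A\zeta+V\lambda-PM\zeta,\qquad \zeta^+=\zeta^-+PC_j^\top u_j,\qquad C_j\zeta^-=u_j, \tag{16}$$
$$\dot{\mathcal V}=\lambda^\top V\lambda-\zeta^\top M\zeta,\qquad \mathcal V^+-\mathcal V^-=2|u_j|^2+u_j^\top S_ju_j. \tag{17}$$
Hence $\dot{\mathcal V}\ge-\vartheta\mathcal V$, and $\mathcal V$ does not decrease at jumps. Since $\Psi P\Psi^\top\le\alpha P$ is equivalent to $\|\Psi\|_P^2\le\alpha$, the assertions for arbitrary patterns follow.

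**A perturbation bound.** Shift the window to $(0,\delta]$ and put $r=\sqrt\rho\le1/8$. For a function $z$ on the window, define
$$\langle z\rangle_M^2=\int_0^\delta z^\top Mz\,ds,\qquad \langle z\rangle_C^2=\sum_j|C_jz_j^-|^2,$$
where $z_j^-$ is the value just before the $j$-th jump. By (5),
$$\langle z\rangle_M\le r\sup|z|_P,\qquad \langle z\rangle_C\le r\sup|z|_P. \tag{18}$$

Suppose that $d(0)=0$, $\dot d=Ad+V^{1/2}w_1+PM^{1/2}w_2$ and $d^+=d^-+PC_j^\top u_j$. We claim that
$$\sup|d|_P\le e^{\rho/2}\big(\|w_1\|_{L^2}+r\|w_2\|_{L^2}+r\|(u_j)\|_{\ell^2}\big). \tag{19}$$
By (4), $A^\top P^{-1}+P^{-1}A=M-P^{-1}VP^{-1}$, and $M\le\vartheta P^{-1}$. If only $w_1$ is present, completing the square gives
$$\frac{d}{ds}|d|_P^2\le\vartheta|d|_P^2+|w_1|^2.$$
This gives the first term of (19). The same calculation shows that $\|\Phi(s)\|_P\le e^{\rho/2}$ on $[0,\delta]$. The other two terms follow by superposition and the Cauchy–Schwarz inequality, using
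$$|PM^{1/2}w_2|_P\le\sqrt\vartheta\,|w_2|,\qquad |PC_j^\top u_j|_P\le\|S_j\|^{1/2}|u_j|.$$

**Comparison of the two sensors.** This step adapts the classical output-injection argument (Anderson, 1977). Set
$$a^2=\int_0^\delta\lambda^\top V\lambda\,ds,\qquad b=\langle\zeta\rangle_M,\qquad c^2=\langle\zeta\rangle_C^2=\sum_j|u_j|^2.$$
Write $\zeta=f+d$ with $f(s)=\Phi(s)\zeta(0)$. By (16) and (19),
$$\sup|d|_P\le e^{\rho/2}(a+rb+rc).$$
The Gramian inequality in (5) says that $\langle f\rangle_M\le\langle f\rangle_C$. Using (18) twice and $2e^{\rho/2}\le2.02$, we get
$$b\le c+2r\sup|d|_P\le c+2.02\,r(a+rb+rc).$$
Since $r\le1/8$,
$$b-c\le\frac{2.02\,r(a+c/4)}{1-2.02/64}\le2.16\,r\sqrt{a^2+c^2}.$$
Therefore $b^2\le c^2+5r(a^2+c^2)$. Summing (17) over the window gives
$$\mathcal V(\delta)-\mathcal V(0)\ge a^2-b^2+2c^2\ge(1-5r)(a^2+c^2). \tag{20}$$

Finally, $V\ge\varepsilon P$ and $\mathcal V(s)\ge e^{-\rho}\mathcal V(0)$ give $a^2\ge\varepsilon\delta e^{-\rho}\mathcal V(0)$. Since $(1-5r)e^{-\rho}\ge1/3$, we obtain $\mathcal V(\delta)\ge(1+\varepsilon\delta/3)\mathcal V(0)$. This is the required contraction. ∎

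### B Proof of Theorem 1

The implication (a)⇒(b) is immediate.

**(c) implies (a).** We choose $P$ with range $E$, so that $E$ is invariant under the error dynamics. The component $e_-$ of the error in $E_-$ is then unaffected by jumps and decays exponentially. It enters the component in $E$ through the terms $K_jC_je_-$, and $\|K_jC_j\|\le\|P\|\|C_j\|^2$. By Assumption 1 and variation of constants, it suffices to prove stability on $E$. We may therefore assume $E=\mathbb R^n$.

Suppose that $E_+=\{0\}$. The integral (6) converges, and integration by parts gives
$$A^\top P^{-1}+P^{-1}A+\varepsilon P^{-1}=mI.$$
This is (4) with $M=mI$ and $V=\varepsilon P$. Multiply by $P$ and take traces. Since $\operatorname{tr}A=0$,
$$\vartheta=m\|P\|\le m\operatorname{tr}P=n\varepsilon. \tag{21}$$
By (7), $W_M\le\mu I\le W(t,\delta)$. By (7) and (21), both $\delta\vartheta$ and $\beta\|P\|$ are at most $1/64$. Thus (5) holds on every window, and Lemma 1 gives uniform exponential stability.

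Suppose instead that $\dim E=1$ and $A=\sigma>0$. Each jump divides the error by $1+P|C_j|^2$. Over a window, the error is multiplied by at most $e^{\sigma\delta}/(1+P\mu e^{-2\sigma\delta})$. This is less than one for large $P$.

**(b) implies (c).** Suppose that $E_+\ne\{0\}$ and $\dim E\ge2$. Put $F=\Phi(n)$. Statement (b) is invariant under linear changes of coordinates, so we may choose the inner product.

We first construct $\theta\in(0,1)$ and a nonempty bounded set $\mathcal S\subset\mathbb R^n\setminus\{0\}$ with the following property. For every $v\in\mathcal S$ there are a unit vector $c$ and a vector $w$ such that, for both signs,
$$c^\top v=0,\qquad |c^\top w|\ge\theta|v\pm w|,\qquad F^{-1}(v\pm w)\in\mathcal S. \tag{22}$$

*Case 1: $\dim E_+\ge2$.* Choose the inner product so that $F^{-1}$ has norm $\gamma<1$ on $E_+$. Let $\mathcal S=\{v\in E_+:0<|v|\le1\}$. Take a unit vector $c\in E_+$ orthogonal to $v$, and $w=\sqrt{\gamma^{-2}-1}\,|v|c$. Then $|v\pm w|=|v|/\gamma$, and (22) holds with $\theta=\sqrt{1-\gamma^2}$.

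*Case 2: $\dim E_+=1$.* Let $z_+$ span $E_+$, so that $F^{-1}z_+=\gamma z_+$ with $0<\gamma<1$. Let $E_1\subset E_0$ be spanned by the real and imaginary parts of an eigenvector. Choose the inner product so that $F$ is an isometry of $E_1$ and $z_+$ is a unit vector orthogonal to $E_1$. Let
$$\mathcal S=\{z+sz_+:\ z\in E_1,\ |z|=1,\ |s|\le1\}.$$
For $v=z+sz_+$, take $c=(z_+-sz)/\sqrt{1+s^2}$ and $w=(\gamma^{-1}-1)z_+$. Then (22) holds with $\theta=(\gamma^{-1}-1)/\sqrt{2(1+\gamma^{-2})}$.

Next we define the class. Let $t_j=j$, and group the measurements into consecutive blocks of $n$. The output rows of a block are
$$q_1^\top\Phi(n-1),\ \dots,\ q_{n-1}^\top\Phi(1),\ c^\top.$$
Here $q_1,\dots,q_n$ is any orthonormal basis, and $c$ is any unit vector with $|c^\top q_n|\ge\theta$. These choices are made separately for each block. Referred to the end of the block, its Gramian is
$$I-q_nq_n^\top+cc^\top\ge\big(1-\sqrt{1-\theta^2}\big)I. \tag{23}$$
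Every window of length $2n$ contains a block. So the class satisfies Assumptions 1–2, the latter on all of $\mathbb R^n$.

Fix any memoryless gain, a block index $k$, and $v\in\mathcal S$. Take $c,w$ from (22) and put $v_\pm=F^{-1}(v\pm w)$. Consider two choices for block $k$, both with last row $c^\top$, and with $q_n$ parallel to $v+w$ and $v-w$, respectively. Let $\Psi_\pm$ be their error transition matrices. These do not depend on earlier blocks, and they have the same last jump matrix $J=I-Kc^\top$.

Starting from $v_\pm$, the first $n-1$ innovations of the corresponding block vanish. Hence $\Psi_\pm v_\pm=J(v\pm w)$. Since $Jv=v$,
$$v=\tfrac12(\Psi_+v_++\Psi_-v_-),\qquad v_\pm\in\mathcal S.$$
By induction on $k$, every $v\in\mathcal S$ is an average of $2^k$ vectors $\Psi(kn,0)e$, each with $e\in\mathcal S$ and a pattern from the class. For every $k$, some pattern therefore satisfies
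$$\|\Psi(kn,0)\|\ge\frac{|v|}{\sup_{e\in\mathcal S}|e|}.$$
The right side does not depend on $k$, so the gain does not stabilize the class.

**Necessity of Assumption 2.** Let $E_+=\{0\}$ and $x\in E$. The free trajectory $\Phi(s-t)x$ solves the error system with the additional jump inputs $K_jC_j\Phi(t_j-t)x$. Variation of constants and the Cauchy–Schwarz inequality give
$$|\Phi(\delta)x|\le ce^{-\gamma\delta}|x|+c_\delta\big(x^\top W(t,\delta)x\big)^{1/2},$$
with $c_\delta$ independent of $t$ and of the pattern. On $E=E_0$, $|\Phi(\delta)x|/|x|$ is bounded below by the reciprocal of a polynomial in $\delta$. Taking $\delta$ large gives Assumption 2. ∎

### C Proof of Theorem 2

In case (a), two trajectories have the same outputs and their difference does not tend to zero. This excludes (b), and it excludes every convergent estimator.

Suppose that (a) fails. We may assume $E\ne\{0\}$. The kernels of $W(0,\delta)$ on $E$ decrease with $\delta$, so for some $\delta_0$ the Gramian $W(0,\delta_0)$ is positive definite on $E$ with positive probability. By ergodicity, almost surely some later window of length $\delta_0$ has this property. Hence the probability that $W(0,\delta)$ is positive definite on $E$ tends to one as $\delta\to\infty$.

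Call $t$ *good* if the window $(t,t+\delta]$ satisfies the inequalities of Assumptions 1–2. Choose $\delta$ large, then $\mu$ small and $\beta$ large, so that a given time is good with probability $p_0>1-1/(8n)$. Define $P$ by (6)–(7), and let $\Psi_E$ be the restriction of $\Psi$ to $E$.

By Lemma 1 and (21), a good window contributes at most $-\log(1+\varepsilon\delta/3)\le-\varepsilon\delta/4$ to $\log\|\Psi_E\|_P^2$. Any other window contributes at most $n\varepsilon\delta$.

By Birkhoff's theorem, almost surely the good times in $[s,t]$ have measure $p_0(t-s)+o(t)$, uniformly in $0\le s\le t$. Tile $(s,t]$ by windows of length $\delta$, up to two end pieces, and average over the offset of the tiling. Some offset gives at least $p_0(t-s)/\delta-o(t)$ good windows. Thus
$$\log\|\Psi_E(t,s)\|_P^2\le-\varepsilon\Big(\frac{p_0}4-n(1-p_0)\Big)(t-s)+o(t)\le-\frac{3\varepsilon}{32}(t-s)+o(t).$$

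The ergodic theorem also gives $\sum_{t_j\le t}\|C_j\|^2=O(t)$ almost surely. The component $e_-$ decays exponentially and enters through $K_jC_je_-$, as in Appendix B. Variation of constants now gives (b). ∎

### D Proofs of Theorem 3 and Corollaries 1–2

We keep the notation of Appendix A.

**Upper bound on $\Sigma$.** Put $\alpha=(1-5r)^{-1}$. By (4), $e^{\vartheta t}P$ is a supersolution of the flow in (8). It is also a supersolution at jumps, because
$$(I-K_jC_j)P(I-K_jC_j)^\top+K_jK_j^\top=P-K_jC_jP\le P.$$
Hence $\Sigma(t)\le e^\rho P\le\alpha P$ on $[0,\delta]$.

Along the adjoint, $\lambda^\top\Sigma\lambda$ increases by exactly $a^2+c^2$ over a window. By (20), $\alpha\lambda^\top P\lambda$ increases by at least as much. So $\Sigma(t)\le\alpha P$ implies $\Sigma(t+\delta)\le\alpha P$, and the bound holds for all $t$.

**Lower bound on $\Pi$.** Let $z$ be any solution of $\dot z=(A+VP^{-1})z$, and put $w=V^{1/2}P^{-1}z$, so that $\dot z=Az+V^{1/2}w$. From (4) and (3),
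$$\frac d{dt}|z|_P^2=|w|^2+z^\top Mz,\qquad \frac d{dt}\big(z^\top\Pi^{-1}z\big)\le|w|^2.$$
At a jump, $z^\top\Pi^{-1}z$ increases by $|C_jz|^2$. Since $|z|_P$ is nondecreasing, (18) gives $z^\top\Pi^{-1}z\le(1+\rho)|z|_P^2$ on $[0,\delta]$.

On any window, now set $a=\|w\|_{L^2}$, $b=\langle z\rangle_M$ and $c=\langle z\rangle_C$. Write $z=f+d$, where $f$ is the free trajectory with the same initial value. By (19), $\sup|d|_P\le e^{\rho/2}a$. Also $\langle f\rangle_C\le\sqrt\kappa\,\langle f\rangle_M$. With (18), this gives $c\le\sqrt\kappa\,(b+2.02\,ra)$. Therefore
$$a^2+c^2\le\kappa(1+3r)(a^2+b^2).$$
The left side bounds the increase of $z^\top\Pi^{-1}z$, and $a^2+b^2$ is the increase of $|z|_P^2$. By induction over windows, $\Pi(t)^{-1}\le\kappa(1+3r)P^{-1}$ for all $t$. Combining the two bounds gives the right inequality in (9). The left one is the optimality of the Kalman filter. ∎

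**The small-noise limit.** Let $(A,M)$ be detectable and $V=qV_0$ with $V_0>0$. Then (4) has a unique positive definite solution $P_q$, which is nondecreasing in $q$ (Lancaster and Rodman, 1995). As $q\downarrow0$, it converges to some $P_*\ge0$ with
$$AP_*+P_*A^\top=P_*MP_*.$$
This equation shows that $\ker P_*$ is invariant under $A^\top$, so the range of $P_*$ is invariant under $A$. Restrict the equation to this range, multiply by the inverse of $P_*$ there, and take traces. Then $\operatorname{tr}(MP_*)$ equals twice the trace of the restriction of $A$. Hence
$$\lim_{q\downarrow0}\operatorname{tr}(MP_q)\le2H(A). \tag{24}$$
If $\sum C_j^\top C_j\le\chi\delta M$ on a window and $\chi\ge1$, the maximum in (5) is at most $\chi\delta\operatorname{tr}(MP_q)$.

**Proof of Corollary 1.** Fix a small $\eta$ and take $\ell$ from (10). Let $\delta=L\ell$ with $L$ an integer. On a window, let $f(s)=\Phi(s)x$, and let $\bar f$ equal $f(i\ell)$ on $(i\ell,(i+1)\ell]$. By (10),
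$$(1-\eta)\langle\bar f\rangle_M^2\le\langle\bar f\rangle_C^2\le(1+\eta)\langle\bar f\rangle_M^2.$$
The function $M^{1/2}f$ is a polynomial of degree less than $n$. Equivalence of norms on such polynomials, after rescaling to $[0,1]$, gives
$$\sup|M^{1/2}(f-\bar f)|\le c_nL^{-1}\delta^{-1/2}\langle f\rangle_M.$$
By (10), we can write $C_j=B_jM^{1/2}$ with $\sum\|B_j\|^2\le2n\delta$ on the window. Thus $\langle f-\bar f\rangle_M$ and $\langle f-\bar f\rangle_C$ are both $O(1/L)\langle f\rangle_M$. For large $L$,
$$(1-2\eta)W_M\le W(t,\delta)\le(1+2\eta)W_M.$$

Apply Theorem 3 with $(1-2\eta)M$ in place of $M$ and $\kappa=(1+2\eta)/(1-2\eta)$. Since $H(A)=0$, (24) allows $\rho\to0$ as $q\downarrow0$. Choosing first $\eta$ and then $q$ small proves the claim. ∎

**Proof of Corollary 2.** If $\chi\delta H(A)<1/128$, then (24) gives (5) for small $q$, and Lemma 1 applies.

For the converse, take $A=\sigma I_2$ with $\sigma>0$, and the class from Case 1 of Appendix B. Here $\gamma=e^{-2\sigma}$, and no memoryless gain stabilizes the class. Each window of length $\delta=3$ contains three samples, including a complete block. By (23),
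$$W(t,3)\ge(1-\gamma)I,\qquad \sum_{t<t_j\le t+3}C_j^\top C_j\le3e^{2\sigma}I.$$
So the class is contained in that of the corollary, with $M=\frac13(1-\gamma)e^{-6\sigma}I$ and $\chi=3e^{8\sigma}/(1-\gamma)$. Finally,
$$\chi\delta H(A)=\frac{18\sigma e^{8\sigma}}{1-e^{-2\sigma}}\longrightarrow9\quad\text{as }\sigma\downarrow0.\qquad∎$$

### E Proofs of Theorem 4 and Corollary 3

Write $J=I-KC$. The implication (a)⇒(b) follows from compactness of $[T_m,T_M]$.

**(b) implies (c).** Detectability is necessary, since otherwise some non-decaying trajectory has zero output.

Let $\mathsf P_+$ be the spectral projector onto $E_+$. The matrices $\Phi(s)$, $0\le s\le1$, span the algebra of real polynomials in $A$. Choose a basis $\Phi(s_i)$ among them. The matrix $\mathsf P_+\Phi(-T)$ lies in this algebra and tends to zero as $T\to\infty$. Hence, for some $T>0$,
$$\mathsf P_+=\sum_i\alpha_i\Phi(T+s_i),\qquad \sum_i|\alpha_i|\le\tfrac12.$$

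Take $K$ from (b) for the interval $[T,T+1]$. Convergence under periodic schedules shows that every product of matrices $\Phi(T+s_i)J$ has spectral radius less than one. Its trace is therefore at most $n$ in modulus. Expanding the power gives
$$|\operatorname{tr}(\mathsf P_+J)^k|\le n2^{-k},\qquad k\ge1.$$
Thus $\mathsf P_+J$ has spectral radius at most $1/2$. But it fixes every vector of $\ker C\cap E_+$, so this subspace is zero.

**(c) implies (a).** Choose coordinates $(x_+,x_0,x_-)$ in which $A=\operatorname{diag}(A_+,A_0,A_-)$. Here $A_0$ is nilpotent, $A_+$ has positive real eigenvalues, and empty blocks are omitted. Since $C$ is injective on $E_+$, we can choose output coordinates in which its first two block columns are
$$C_+=\begin{bmatrix}I\\0\end{bmatrix},\qquad C_0=\begin{bmatrix}D\\D'\end{bmatrix}.$$
By detectability, $(A_0,C_0)$ is observable.

Let the block rows of $K$ be $[\,I\ \ 0\,]-DL$, $L$ and $0$, with $L$ to be chosen. Then $J$ maps $E$ into $E'=\{x_+=-Dx_0,\ x_-=0\}$. The matrices $J\Phi(\tau)$ are therefore block triangular for the flag $E'\subset E\subset\mathbb R^n$. They induce $e^{A_-\tau}$ on $\mathbb R^n/E$ and zero on $E/E'$. On $E'$ they act by
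$$x_0\mapsto e^{A_0\tau}x_0-L\big(\Gamma(\tau)z(0)+z(\tau)-z(0)\big), \tag{25}$$
where $z(s)=C_0e^{A_0s}x_0$ and $\Gamma(\tau)=\operatorname{diag}(I-e^{A_+\tau},I)$.

There is a real invertible $B$ for which $BA_+B^{-1}$ is arbitrarily close to the diagonal matrix of its eigenvalues. We can thus make the symmetric part of $B^\top B(e^{A_+\tau}-I)$ positive definite on $[T_m,T_M]$. Let $S$ be a positive multiple of $\operatorname{diag}(-B^\top B,I)$ large enough that
$$S\Gamma(\tau)+\Gamma(\tau)^\top S\ge T_MI,\qquad \tau\in[T_m,T_M].$$
Define $P_\varepsilon>0$ and $L$ by
$$|x_0|_{P_\varepsilon}^2=\int_{-\infty}^0e^{\varepsilon s}|z(s)|^2ds,\qquad L=P_\varepsilon C_0^\top S.$$

Let $|x_0|_{P_\varepsilon}=1$. Since $z$ is a polynomial of degree less than $n$, rescaling time by $\varepsilon$ gives $z=O(\varepsilon^{1/2})$ and $\dot z=O(\varepsilon^{3/2})$, uniformly on $[0,T_M]$. In particular, $\|C_0P_\varepsilon C_0^\top\|=O(\varepsilon)$. Moreover,
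$$|e^{A_0\tau}x_0|_{P_\varepsilon}^2=e^{-\varepsilon\tau}\Big(1+\int_0^\tau e^{\varepsilon s}|z|^2ds\Big)=1-\varepsilon\tau+\tau|z(0)|^2+O(\varepsilon^2).$$
The squared norm of the image in (25) is therefore
$$1-\varepsilon\tau+\tau|z(0)|^2-2z(0)^\top S\Gamma(\tau)z(0)+O(\varepsilon^2)\le1-\varepsilon T_m+O(\varepsilon^2).$$
This is less than one for small $\varepsilon$.

Each diagonal block of $J\Phi(\tau)$ is now a uniform contraction in some inner-product norm. For $e^{A_-\tau}$, use a Lyapunov norm of $A_-$. Rescaling the blocks makes the bounded off-diagonal terms small. This gives an inner-product norm $|\cdot|_*$ in which $J\Phi(\tau)$ has norm at most $\gamma<1$ for all $\tau\in[T_m,T_M]$.

Define $x^\top Qx=|Jx|_*^2+\eta|x|^2$ with $\eta>0$. At $\Phi(\tau)Jx$, this form is at most $(\gamma^2+O(\eta))|Jx|_*^2$. So (11) holds for small $\eta$.

For a chain of $\nu$ integrators we may take $S=T_MI$. As in Appendix B,
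$$A-P_\varepsilon C^\top C=-\varepsilon I-P_\varepsilon A^\top P_\varepsilon^{-1},$$
which has characteristic polynomial $(s+\varepsilon)^\nu$. The entries of $K$ are thus $T_M\binom\nu i\varepsilon^i$. Setting $\epsilon=\varepsilon T_M$ gives Remark 3. ∎

**Proof of Corollary 3.** For nonzero $x\in E$, some component of $C\Phi(s)x$ is a nonzero exponential polynomial. Its frequencies lie in $[-\Omega,\Omega]$ and have total multiplicity at most $n$. Such a function has at most $n-1+\Omega\delta/\pi$ zeros in a real interval of length $\delta$ (Pólya and Szegő, 1972, Part III, Problem 206.2).

Every window of length $\delta$ contains at least $\lfloor\delta/T_M\rfloor$ samples, which exceeds this bound for large $\delta$. The configurations of that many points in $[0,\delta]$ with separation at least $T_m$ form a compact set. This gives Assumption 2. Assumption 1 follows from $T_m>0$, and Theorem 1 applies. ∎

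### F Proofs of Theorems 5 and 6

**Theorem 5.** The blocks of $X\hat X^{-1}$ are $\tilde R=R\hat R^\top$, $\tilde v=v-\tilde R\hat v$ and $\tilde p=p-\tilde R\hat p$. Between measurements,
$$\dot{\tilde R}=0,\qquad \dot{\tilde v}=(I-\tilde R)g,\qquad \dot{\tilde p}=\tilde v.$$
Near the identity, write $X\hat X^{-1}=\operatorname{Exp}(\xi)$. Then $\tilde v=\mathcal J\xi_v$ and $\tilde p=\mathcal J\xi_p$, where $\mathcal J=\sum_{k\ge0}(\xi_R^\times)^k/(k+1)!$. Since $(I-\tilde R)g=\mathcal Jg^\times\xi_R$, the flow is exactly $\dot\xi=A\xi$ with the nilpotent matrix (14). This is the log-linear property of Barrau and Bonnabel (2017).

At a measurement, $\hat X=\operatorname{Exp}(-\xi)X$. Uniformly in $j$, we have $y_j-h_j(\hat X)=C_j\xi+O(|\xi|^2)$ and $\hat C_j=C_j+O(|\xi|)$. Hence (13) gives
$$\xi^+=(I-K_P(C_j)C_j)\xi+O(|\xi|^2).$$

By Theorem 1, there is $T$ with $\|\Psi(t+T,t)\|\le1/4$ for all $t$. The number of jumps in an interval of length $T$ is bounded. For small $\xi(t)$, it follows that $|\xi(s)|=O(|\xi(t)|)$ on $[t,t+T]$ and
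$$\xi(t+T)=\Psi(t+T,t)\xi(t)+O(|\xi(t)|^2).$$
Thus $|\xi(t+T)|\le|\xi(t)|/2$ in a fixed neighborhood of zero. ∎

**Theorem 6.** Put $\tilde Z=R(Z-\hat Z)$. Between measurements, $\dot{\tilde Z}=\tilde ZN$, so $e=\operatorname{vec}\tilde Z$ satisfies $\dot e=(N^\top\otimes I_3)e$. The innovation is $(Rb_j)^\top\tilde Zr_j=C_je$.

The matrix (6) has the form $P=P_0\otimes I_3$. Therefore
$$PC_j^\top=\operatorname{vec}(Rb_jr_j^\top P_0),\qquad C_jPC_j^\top=|b_j|^2r_j^\top P_0r_j,$$
and the jump in (15) is exactly $e^+=(I-K_P(C_j)C_j)e$. Since $|e|=\|Z-\hat Z\|_F$, Theorem 1 gives global exponential stability.

The definition of $\bar R$ gives $\|\bar R-R\|_F\le2|e|$. Hence $|\bar R\hat z_1-p|\le(1+2|p|)|e|$. The same bound holds for $v$ and $g$, with $|v|$ and $|g|$ in place of $|p|$. ∎
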